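\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cos}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N\!N}}
\newcommand{\Lc}{\mathcal{L}_\lambda}
\newcommand{\Pnod}{P^g_{\mathrm{nod}}}
\newcommand{\Pmin}{P_{\mathrm{min}}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{paradox}{Paradox}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Neurons Do Not Leave Their Nodal Domains]{How Training the First Layer of a Wide ReLU Network Changes Its Regularization:\\ Neurons Do Not Leave Their Nodal Domains}
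\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study wide shallow ReLU networks in arbitrary dimension. The terminal layer is kept optimal for the $\ell_2$-penalized population loss, while the random, normalized first layer follows the gradient flow. With a frozen first layer, the penalty paid for a target is a weighted spline functional. With a globally optimal first layer, it is the squared variation norm. We show that gradient flow in general yields neither. For a generic smooth target, as the width tends to infinity and then the penalty parameter to zero, the law of the neurons converges to the unique solution of a degenerate diffusion equation. Only a vanishing fraction of the neurons crosses the zero set of the density that represents the target. In one dimension this says that kinks do not cross inflection points. We obtain the final first layer and the final penalty of the limiting dynamics in closed form. The penalty depends on the initialization, and it can exceed the optimum by a factor exponential in the dimension.
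\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A wide network with a random, frozen first layer is a kernel method, and its regularization is well understood. The advantages expected of neural networks come from training that layer. Three questions about this training are basic.
\begin{enumerate}[I., ref=\Roman*]
\item\label{q:law} \textbf{Macroscopic law:} Which equation describes the motion of many neurons while the network fits its target?
\item\label{q:reg} \textbf{Regularization:} Which functional of the target gives the size of the weights that gradient flow actually finds?
\item\label{q:init} \textbf{Initialization:} Does training forget the distribution from which the first layer was drawn?
\end{enumerate}
Heiss, Teichmann and Wutte \cite{HTW} answered \ref{q:reg} for univariate ReLU networks with a frozen first layer. They proposed to look for such a ``$P$-functional'', or another macroscopic description, for every kind of network. Theorems~\ref{thm:limit} and~\ref{thm:nodal} answer all three questions for the ridge objective with a moving first layer, in every dimension. We work with the population loss, first-layer weights of unit norm, a terminal layer that is trained infinitely faster than the first, and a small penalty.

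\subsection{Two regularization functionals}\label{sec:two}
Up to a linear function and a factor $2$, a ReLU neuron with unit weight vector $\theta\in\R^{d+1}$ is $x\mapsto|\theta\cdot x|$. It is determined by its kink hyperplane, that is, by a point of the projective space $\M=S^d/\pm$. We give $\M$ the metric of the sphere and normalize its volume to one. Integrals without a domain are over $\M$. Every smooth function $f$ on $\M$ is an infinite network in exactly one way (see Appendix~\ref{app}):
\begin{equation}\label{eq:cosine}
f(x)=(\Cos m)(x):=\int|\theta\cdot x|\,m(\theta)\,d\theta ,\qquad m\in C^\infty(\M).
\end{equation}
We call $m$ the \emph{representing density} of $f$. For $d=1$ it is $f''$ times a positive function (Example~\ref{ex:bias}).

If the neurons have probability density $\rho$, the outer weights that produce $f$ are $m/\rho$. Their mean square is the ridge penalty.

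\begin{definition}[frozen and optimal penalty]
For a probability density $\rho$ on $\M$, let
\[
P^\rho(f):=\int\frac{m^2}{\rho},\qquad\qquad \Pmin(f):=\min_\rho P^\rho(f)=\Big(\int|m|\Big)^2 .
\]
\end{definition}

If the first layer is drawn from a density $g$ and frozen, the penalty is $P^g$. For $d=1$ this is, up to a constant, the weighted spline penalty of \cite{HTW}. The functional $\Pmin$ is the squared variation (or Barron) norm. It is attained at $\rho\propto|m|$, and it underlies the known separations between neural networks and kernel methods \cite{Bach}.

\subsection{A paradox of feature learning}
There are good reasons to expect that training the first layer turns $P^g$ into $\Pmin$.

\begin{paradox}\label{paradox}
The objective is convex in the law of the neurons. The network is infinitely wide, and initially there are neurons everywhere. For small penalties their law formally obeys a diffusion equation, which for positive $m$ converges exponentially fast to the optimum \cite{BPV,IPS}. Nevertheless, as soon as $m$ changes sign, this diffusion misses the optimum for all but exceptional initial densities $g$.
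\end{paradox}

Sign changes are the rule. For $d=1$, every target that is neither convex nor concave has them.

\subsection{Resolving Paradox~\ref{paradox}: nodal domains}
The velocity of a neuron is proportional to its outer weight. While the network fits the target, the outer weights at a point $\theta$ add up to $m(\theta)$. The current of neurons therefore carries a factor $m$, and this turns the \emph{nodal set} $\{m=0\}$ into a wall.

\begin{definition}[nodal $P$-functional]\label{def:nodal}
The \emph{nodal domains} $U_1,\dots,U_J$ of $f$ are the connected components of $U:=\{m\neq0\}$. With $M_i:=\int_{U_i}|m|$ and $\gamma_i:=\int_{U_i}g$, let
\begin{equation}\label{eq:nodal}
\Pnod(f):=\sum_{i=1}^J\frac{M_i^2}{\gamma_i},\qquad\qquad
\rho_\infty:=\sum_{i=1}^J\frac{\gamma_i}{M_i}\,|m|\,\ind_{U_i}.
\end{equation}
\end{definition}

By the Cauchy--Schwarz inequality, $\Pmin\le\Pnod\le P^g$. The first inequality is strict unless $\gamma_i=M_i/\int|m|$ for every $i$. The functional $\Pnod$ behaves like the variation norm inside each nodal domain, and like the spline penalty across domains.

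We prove two main theorems.
\begin{itemize}
\item Theorem~\ref{thm:limit} derives the diffusion equation from the gradient flow of the network, for all times and without assumptions on the trajectory. When $m$ changes sign, the solution becomes singular in finite time, so the limit has to be taken through singularities.
\item Theorem~\ref{thm:nodal} shows that almost all neurons stay in their nodal domains, that their law converges to $\rho_\infty$, and that the penalty converges to $\Pnod(f)$.
\end{itemize}

\subsection{Related Work}
\begin{itemize}
\item Splines describe univariate networks whose features do not move \cite{HTW,Williams,JM}. Variation norms describe global minimizers over both layers \cite{Bach,Savarese,Ongie}. Neither line of work says where gradient flow takes features that do move.
\item The closest work is that of Barboni, Peyr\'e and Vialard \cite{BPV}. They study the same training scheme, known as variable projection \cite{GP} or the two-timescale limit \cite{MB}. The dual form of the reduced objective and the identification of the limit as a weighted ultrafast diffusion are taken from them. They justify the limit under regularity assumptions, and they deduce exponential convergence to the optimal features from the theory of Iacobelli, Patacchini and Santambrogio \cite{IPS} for weights bounded away from zero. For ReLU features, our Theorem~\ref{thm:limit} needs hypotheses on the data only, and it allows $m$ to change sign. Theorem~\ref{thm:nodal} shows that convergence to the optimal features then fails, and says what replaces it.
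\item Global optimality results for mean-field training rely on homogeneity or on outer weights that initially cover a whole range at every position \cite{CB}, or on noise \cite{WMC,TS}. None of these mechanisms is present here.
\item Vardi and Shamir \cite{VS} show that no nontrivial function of the weights describes the implicit bias of a single ReLU neuron. Boursier and Flammarion \cite{BF} construct a data set on which arbitrarily wide networks with small initialization do not reach zero loss. In our setting the target is fitted, and we compute the features exactly for generic targets.
\item Our proofs adapt several known tools. Using the entropy to gain a derivative is familiar from particle approximations of diffusions \cite{LM}. Lemma~\ref{le:sampling} combines a stopping time of Fefferman--Phong type \cite{Fefferman} with a sampling inequality as in \cite{NWW}. The passage to the limit in a product follows Lions \cite{Lions}, the chain rule follows Alt and Luckhaus \cite{AL}, and the uniqueness argument is Oleinik's (see \cite{Vazquez}).
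\end{itemize}

Section~\ref{sec:model} defines the networks and their training. Section~\ref{sec:main} states the theorems, and Section~\ref{sec:conclusion} draws consequences. All proofs are in Appendix~\ref{app}.

\section{Randomized Shallow Networks with a Trained First Layer}\label{sec:model}

\begin{definition}[ridge regularized network]
For $w\in\R^n$ and $\theta=(\theta_1,\dots,\theta_n)\in\M^n$, let $\NN_{w,\theta}(x):=\sum_{k=1}^n w_k|\theta_k\cdot x|$. Given a target $f$, an input weight $p$ on $\M$ and $\lambda>0$, the loss and the objective are
\[
L(\NN):=\int(f-\NN)^2\,p,\qquad\quad F(w,\theta):=L(\NN_{w,\theta})+\lambda n\|w\|_2^2 .
\]
\end{definition}

The factor $n$ in the penalty is the scaling of \cite{HTW}. The definition covers two standard settings. Write $\sigma=\max(0,\cdot)$.

\begin{example}[Gaussian inputs]\label{ex:gauss}
Consider the ReLU network $2\sum_kw_k\sigma(\theta_k\cdot z)+a\cdot z$ with an unpenalized linear skip connection, and inputs $z\sim\mathcal N(0,\Sigma)$ in $\R^{d+1}$ with any $\Sigma\succ0$. Let the target be $|z|f(z/|z|)$ plus any square integrable odd function. Even and odd functions are orthogonal, and $2\sigma(u)=|u|+u$. After minimizing over $a$, the mean squared error is therefore $L$ plus a constant, with $p(x)\propto(x^\top\Sigma^{-1}x)^{-(d+3)/2}$.
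\end{example}

\begin{example}[networks with biases]\label{ex:bias}
Write $\theta_k=(v_k,b_k)$ and consider mirrored pairs of ReLUs, $\sum_kw_k\big(\sigma(v_k\cdot z+b_k)+\sigma(-v_k\cdot z-b_k)\big)$, for $z\in\R^d$. Put $x=(z,1)/\sqrt{1+|z|^2}$. Up to a constant factor, $L$ is the mean squared error for the target $\tilde f(z)=\sqrt{1+|z|^2}\,f(x)$ and the input density proportional to $p(x)(1+|z|^2)^{-(d+3)/2}$. For constant $p$ this is a Student distribution.

For $d=1$, the kink position $\xi=-b/v\in\R\cup\{\infty\}$ is a coordinate on $\M$, and $m\,d\theta=\frac12\sqrt{1+\xi^2}\,\tilde f''(\xi)\,d\xi$. The nodal domains are the intervals between consecutive inflection points. If $g_\xi$ is the initial density of the kink positions, then
\[
P^g(f)=\frac14\int_\R\frac{(1+\xi^2)\,\tilde f''(\xi)^2}{g_\xi(\xi)}\,d\xi,\qquad
\Pnod(f)=\frac14\sum_i\frac{\big(\int_{U_i}\sqrt{1+\xi^2}\,|\tilde f''(\xi)|\,d\xi\big)^2}{\int_{U_i}g_\xi(\xi)\,d\xi}.
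\]
\end{example}

\begin{definition}[training]\label{def:training}
Draw $\theta_1(0),\theta_2(0),\dots$ independently from a density $g$. The first layer follows the gradient flow on $\M^n$
\begin{equation}\label{eq:GF}
\dot\theta_k=-\frac n\lambda\,\nabla_{\theta_k}\min_{w\in\R^n}F(w,\theta),\tag{GF}
\end{equation}
and $w(t)$ is the minimizer of $F(\cdot,\theta(t))$. We write $\NN_t:=\NN_{w(t),\theta(t)}$ and $\mu^{n,\lambda}_t:=\frac1n\sum_k\delta_{\theta_k(t)}$.
\end{definition}

Thus $\NN_0$ is a ridge regularized randomized network as in \cite{HTW}. The factor $n/\lambda$ only fixes the unit of time. For a probability measure $\mu$ on $\M$, the \emph{reduced objective} is
\begin{equation}\label{eq:reduced}
\Lc(\mu):=\min_{u\in L^2(\mu)}\Big(\frac1\lambda L\big(\Cos(u\mu)\big)+\int u^2\,d\mu\Big),
\end{equation}
so that $F(w(t),\theta(t))=\lambda\Lc(\mu_t^{n,\lambda})$.

\begin{assumption}\label{as:main}
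The dimension $d\ge1$ is arbitrary, and:
\begin{enumerate}[a)]
\item the input weight $p$ is smooth and positive;
\item the initial density $g$ is measurable, bounded, and bounded away from zero;
\item\label{as:generic} the target $f=\Cos m$ is smooth, and $\nabla m\ne0$ wherever $m=0$.
\end{enumerate}
\end{assumption}

By Sard's theorem, \ref{as:generic} holds for an open and dense set of smooth targets. It implies that the nodal set has volume zero and that there are finitely many nodal domains. Assumption~\ref{as:main} is in force from now on. All statements involving $n\to\infty$ hold on the event of probability one that the initial empirical measures converge weakly to $g$.

\section{Main Theorems}\label{sec:main}

\subsection{Gradient Flow \texorpdfstring{$\to$}{to} Degenerate Diffusion}
The macroscopic law is
\begin{equation}\label{eq:PDE}
\partial_t\rho=-\dv\Big(\rho\,\nabla\frac{m^2}{\rho^2}\Big)=-2\dv\Big(m\,\nabla\frac m\rho\Big),\qquad\rho_0=g .
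\end{equation}

\begin{definition}[solution]\label{def:solution}
A \emph{solution} of \eqref{eq:PDE} is a jointly measurable family $(\rho_t)_{t\geq0}$ of probability densities with the following properties. The function $G:=|m|/\rho$ is locally integrable on $[0,\infty)\times U$, its weak gradient $\nabla G$ is locally square integrable there, $\int_0^\infty\!\int_U|m|\,G\,|\nabla G|^2<\infty$, and
\begin{equation}\label{eq:weak}
\int\phi\,\rho_t-\int\phi\,g=2\int_0^t\!\!\int|m|\,\nabla G\cdot\nabla\phi
\qquad\text{for all }t\geq0,\ \phi\in C_c^\infty(U).
\end{equation}
\end{definition}

No boundary condition is imposed on the nodal set. In particular, the definition does not assume that the domains exchange no mass.

\begin{theorem}[macroscopic law]\label{thm:limit}
Equation \eqref{eq:PDE} has exactly one solution $\rho$. For every $T>0$, with $W_1$ the Wasserstein distance,
\begin{gather}
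\lim_{\lambda\to0}\lim_{n\to\infty}\ \sup_{t\le T}W_1\big(\mu_t^{n,\lambda},\rho_t\big)=0,\label{eq:limitlaw}\\
\lim_{\lambda\to0}\lim_{n\to\infty}\int_0^T\Big(\big|\,n\|w(t)\|_2^2-P^{\rho_t}(f)\big|+\frac1\lambda L(\NN_t)\Big)\,dt=0.\label{eq:limitpenalty}
\end{gather}
\end{theorem}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

\begin{remark}[singularities are unavoidable]
As long as $\rho$ is smooth and positive, \eqref{eq:PDE} reads $\partial_t\rho=-2|\nabla m|^2/\rho$ on the nodal set. Hence $\rho_t^2=g^2-4t|\nabla m|^2$ there, and a smooth positive solution exists only for a finite time. Afterwards, the vanishing of $m$ does not by itself show that the current $2m\nabla(m/\rho)$ vanishes.
\end{remark}

\subsection{Degenerate Diffusion \texorpdfstring{$\to$}{to} Nodal Regularization}

\begin{theorem}[neurons do not leave their nodal domains]\label{thm:nodal}
Let $\rho$ be the solution of \eqref{eq:PDE}.
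\begin{enumerate}[a)]
\item\label{it:stay} For every $T>0$,
\[
\lim_{\lambda\to0}\limsup_{n\to\infty}\frac1n\,\#\big\{k\le n:\ m(\theta_k(t))=0\text{ for some }t\le T\big\}=0 .
\]
\item\label{it:mass} For every $i$ and every $t\ge0$, $\int_{U_i}\rho_t=\gamma_i$.
\item\label{it:final} As $t\to\infty$, $\rho_t\to\rho_\infty$ in $L^1(\M)$ and $P^{\rho_t}(f)\to\Pnod(f)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:nodal}.\end{proof}

The reason is that the nodal set has zero capacity for the weight $|m|$: a function $\zeta$ can drop from about one to zero on approaching it with $\int|m||\nabla\zeta|^2$ arbitrarily small.

\subsubsection{Positive penalty parameter}
The theorems let $\lambda\to0$ before $t\to\infty$. The next result concerns fixed $\lambda$. We write $m_\pm$ for the positive and negative parts of $m$.

\begin{proposition}\label{prop:fixed}\
\begin{enumerate}[a)]
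\item\label{it:plateau} There is $C=C(d,p,f,g)$ such that for all $\lambda\in(0,\frac12]$ and all $t\ge0$,
\[
\lim_{n\to\infty}\Lc(\mu_t^{n,\lambda})\ \geq\ \Pnod(f)-C\,\frac{1+t}{\log(1/\lambda)} .
\]
\item\label{it:trap} Suppose that $m$ changes sign, and let $\alpha\in(0,1)$. For all small $\lambda$, the functional $\Lc$ has a local minimizer $\mu_\lambda$ with respect to $W_\infty$ such that, as $\lambda\to0$,
\[
\mu_\lambda\rightharpoonup\alpha\frac{m_+}{\int m_+}+(1-\alpha)\frac{m_-}{\int m_-},\qquad
\Lc(\mu_\lambda)\to\frac{(\int m_+)^2}{\alpha}+\frac{(\int m_-)^2}{1-\alpha}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

The objective decreases in time. So \ref{it:plateau} and the two theorems show that it stays at the level $\Pnod(f)$ for $1\ll t\ll\log(1/\lambda)$, although $\inf\Lc\le\Pmin(f)$. If $f$ has two nodal domains, then \ref{it:trap} with $\alpha=\int_{\{m>0\}}g$ shows that $\rho_\infty$ is a limit of true local minimizers.

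\section{Conclusion and Extensions}\label{sec:conclusion}

For a wide network with a small penalty parameter, the penalty evolves as
\[
\underbrace{\ \int\frac{m^2}{g}\ }_{\text{random first layer}}
\ \xrightarrow[\text{Theorem~\ref{thm:limit}}]{\text{time }t}\ 
\int\frac{m^2}{\rho_t}
\ \xrightarrow[\text{Theorem~\ref{thm:nodal}}]{t\to\infty}\ 
\underbrace{\sum_i\frac{\big(\int_{U_i}|m|\big)^2}{\int_{U_i}g}}_{\text{trained first layer}}
\ \geq\ \underbrace{\Big(\int|m|\Big)^2}_{\text{optimum}} .
\]
This answers \ref{q:law} and \ref{q:reg}. As for \ref{q:init}, training retains exactly the numbers $\gamma_1,\dots,\gamma_J$ and forgets everything else about $g$.

\subsection{Two consequences}

\begin{example}[oscillating targets keep the spline penalty]
Let $d=1$, identify $\M$ with $\R/\pi\mathbb Z$, and let $g$ be continuous. Take $m_k(\theta)=A(\theta)\sin(2k\theta)$ with a smooth amplitude $A>0$, and $f_k=\Cos m_k$. The sum in \eqref{eq:nodal} is asymptotically a Riemann sum. As $k\to\infty$,
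\[
P^g(f_k)\to\frac12\int\frac{A^2}{g},\qquad
\Pnod(f_k)\to\frac4{\pi^2}\int\frac{A^2}{g},\qquad
\Pmin(f_k)\to\frac4{\pi^2}\Big(\int A\Big)^2 .
\]
Training the first layer only multiplies the frozen penalty by $8/\pi^2\approx0.81$. The optimum is smaller by an arbitrarily large factor if $A$ is concentrated.
\end{example}

\begin{example}[a curse of dimensionality]
Let $g\equiv1$ and fix a unit vector $x_0$. Put
\[
m_k^{\pm}(\theta)=c_k\big((\theta\cdot x_0)^{2k}\pm4^{-k}\big),\qquad c_k^{-1}=\int(\theta\cdot x_0)^{2k}\,d\theta .
\]
For fixed $d$, the constant $c_k$ grows polynomially in $k$. So both targets $f_k^\pm=\Cos m_k^\pm$ converge uniformly to the single neuron $|x_0\cdot x|$, and $\Pmin(f_k^\pm)\to1$. The density $m_k^+$ is positive everywhere. The density $m_k^-$ is positive exactly on the cap $\{|\theta\cdot x_0|>\frac12\}$, whose volume is at most $2e^{-(d+1)/8}$ \cite[Lemma~2.2]{Ball}. Hence
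\[
\lim_{k\to\infty}\Pnod(f_k^+)=1,\qquad\quad\lim_{k\to\infty}\Pnod(f_k^-)\ge\tfrac12e^{(d+1)/8}.
\]
\end{example}

\subsection{Extensions and limitations}
\begin{enumerate}[i.]
\item We do not prove that the flow remains at the level $\Pnod(f)$ for all times at fixed $\lambda>0$. Proposition~\ref{prop:fixed}\,\ref{it:trap} suggests that it does.
\item The normalization of the first layer matters. If the norms of the neurons are trained as well, a domain can lower its penalty without receiving new neurons. Noise and finite ratios of the learning rates are not treated either.
\item The functional $\Pnod$ is the penalty that training pays for a given target under the population loss. We do not claim that predictions from finitely many samples minimize it.
\end{enumerate}

\appendix
\section{Proofs}\label{app}

We write $q:=|m|$, $P_0:=P^g(f)$ and $s:=(d+3)/2$. For functions, $\|\cdot\|_k$ is the norm of the Sobolev space $H^k(\M)$. Note that $s\geq2$ and $H^s\subset C^1$. Constants $c,C>0$ may depend on $d,p,f,g$. They depend on $\lambda$ or on time only if this is indicated.

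We use two classical facts about the cosine transform $\Cos$. First, it is self-adjoint and commutes with the Laplacian $\Delta$. Its eigenvalue on spherical harmonics of even degree $l$ is nonzero, with modulus comparable to $(1+l)^{-s}$ \cite[Appendix~D]{Bach}. Hence $\Cos:H^k\to H^{k+s}$ is an isomorphism for every $k$, which gives \eqref{eq:cosine}. Second, $\Cos$ maps $C(\M)$ boundedly into $C^2(\M)$. Indeed, at a unit vector $\theta$, the Hessian of the $1$-homogeneous extension of $\Cos b$ is a constant multiple of the integral of $xx^\top b(x)$ over the equator $\theta^\perp\cap S^d$.

\begin{definition}[weight function]
Equip $H^s$ with the equivalent scalar product $\langle\varphi,\tilde\varphi\rangle_H:=\int(\Cos^{-1}\varphi)(\Cos^{-1}\tilde\varphi)/p$. For a probability measure $\mu$, let $h=h_\mu\in H^s$ be the unique solution of
\begin{equation}\label{eq:h}
\int h\varphi\,d\mu+\lambda\langle h,\varphi\rangle_H=\int m\varphi\qquad\text{for all }\varphi\in H^s .
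\end{equation}
\end{definition}

Taking $\varphi=\Cos b$ with arbitrary $b\in L^2$ shows that
\begin{equation}\label{eq:normal}
\lambda h=\Cos(pr),\qquad r:=f-\Cos(h\mu).
\end{equation}
These are the normal equations of \eqref{eq:reduced}. So $u=h$ is the minimizer there, and its loss is $\lambda^2\|h\|_H^2$. For an empirical measure, $w_k=h(\theta_k)/n$. By \eqref{eq:h},
\begin{equation}\label{eq:dual}
\Lc(\mu)=\int h^2d\mu+\lambda\|h\|_H^2=\int mh=\max_{\varphi\in H^s}\Big(2\int m\varphi-\int\varphi^2d\mu-\lambda\|\varphi\|_H^2\Big).
\end{equation}

\begin{definition}[logarithmic cutoff]\label{def:cutoff}
Fix a smooth nondecreasing $\beta$ with $\beta=0$ on $(-\infty,1]$ and $\beta=1$ on $[2,\infty)$. For small $\delta>0$ let
\[
\zeta:=\frac1\Lambda\int_0^{q}\beta(y/\delta)\,\frac{dy}y,\qquad\Lambda:=\int_0^{\max q}\beta(y/\delta)\,\frac{dy}y,\qquad\zeta_i:=\zeta\ind_{U_i}.
\]
\end{definition}

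Then $\Lambda\asymp\log(1/\delta)$, $\zeta_i\in C_c^\infty(U_i)$ and $0\le\zeta\le1$. Assumption~\ref{as:main}\,\ref{as:generic} gives $\int_{\{q\geq\delta\}}1/q\le C\Lambda$. Therefore
\begin{equation}\label{eq:capacity}
1-\zeta\le\frac1\Lambda\log\frac{\max q}{q}\quad\text{on }U,\qquad\qquad\int q\,|\nabla\zeta|^2\le\frac C\Lambda .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

We first assemble the proof and then establish the lemmas it uses.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]\
\begin{enumerate}[label=step \arabic*., leftmargin=4em]
\item By Lemma~\ref{le:meanfield}, $\mu_t^{n,\lambda}$ converges as $n\to\infty$ to a density $\rho_t^\lambda$, uniformly on $[0,T]$. With $h^\lambda_t:=h_{\rho^\lambda_t}$, the quantities $n\|w(t)\|_2^2$ and $L(\NN_t)/\lambda$ converge uniformly to $\int(h^\lambda_t)^2\rho^\lambda_t$ and $\lambda\|h^\lambda_t\|_H^2$.
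\item Lemmas~\ref{le:entropy} and~\ref{le:sampling} give bounds that are uniform in $\lambda$. In particular, $\lambda\|h^\lambda\|_H^2\to0$ in $L^1(0,T)$.
\item By Lemma~\ref{le:limit}, every sequence $\lambda\to0$ has a subsequence along which $\rho^\lambda$ converges to a solution $\rho$, and $(h^\lambda)^2\rho^\lambda\rightharpoonup m^2/\rho$.
\item By Lemma~\ref{le:solutions} the solution is unique. So the whole family converges, which is \eqref{eq:limitlaw}.
\item By \eqref{eq:dual}, the functions $t\mapsto\Lc(\rho_t^\lambda)$ converge to $t\mapsto P^{\rho_t}(f)$ as distributions. They are nonincreasing and bounded by $P_0$. So they converge almost everywhere and in $L^1(0,T)$, and \eqref{eq:limitpenalty} follows.\qedhere
\end{enumerate}
\end{proof}

\begin{lemma}[step 1]\label{le:meanfield}
Fix $\lambda>0$. The map $\mu\mapsto h_\mu$ is $W_1$-Lipschitz into $H^s$. The equation
\begin{equation}\label{eq:meanfield}
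\partial_t\mu+\dv(\mu\nabla h_\mu^2)=0
\end{equation}
has a unique global solution for every initial probability measure, and two solutions satisfy $W_1(\mu_t,\tilde\mu_t)\le e^{C_\lambda t}W_1(\mu_0,\tilde\mu_0)$. The measures $\mu_t^{n,\lambda}$ solve \eqref{eq:meanfield}. The solution starting from $g$ has a density $\rho^\lambda_t$ that is bounded for bounded $t$. It satisfies $h_t^\lambda\in H^{2s}$ and
\begin{equation}\label{eq:energy}
\Lc(\rho_t^\lambda)+\int_0^t\!\!\int\big|\nabla(h^\lambda)^2\big|^2\rho^\lambda=\Lc(g)\le P_0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $h=h_\mu$ and $\tilde h=h_{\tilde\mu}$. From \eqref{eq:h} we get $\|h\|_H\le C/\lambda$ and
\[
\lambda\|h-\tilde h\|_H^2\le\Big|\int\tilde h(h-\tilde h)\,d(\mu-\tilde\mu)\Big|\le C_\lambda\|h-\tilde h\|_H\,W_1(\mu,\tilde\mu).
\]
The residual $r$ in \eqref{eq:normal} is thus bounded and continuous in $\mu$ for the supremum norm. So $h_\mu$ is bounded and continuous in $\mu$ for the $C^2$ norm. The field $\nabla h_\mu^2$ is therefore bounded in $C^1$, and Lipschitz in $\mu$ for the supremum norm. Under these two conditions, existence, uniqueness and stability are classical \cite{Dobrushin}, and $\mu_t$ is the image of $\mu_0$ under a flow of $C^1$ diffeomorphisms. Hence $\rho_t^\lambda$ is bounded, and \eqref{eq:normal} gives $r\in H^s$ and $h^\lambda_t\in H^{2s}$.

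Testing the equations for $h$ and $\tilde h$ with each other gives
\[
\Lc(\mu)-\Lc(\tilde\mu)=-\int h\tilde h\,d(\mu-\tilde\mu).
\]
It follows that \eqref{eq:GF} reads $\dot\theta_k=\nabla h_\mu^2(\theta_k)$, and that the identity in \eqref{eq:energy} holds. The choice $u=m/g$ in \eqref{eq:reduced} shows $\Lc(g)\le P_0$.
\end{proof}

Let $j^\lambda:=\rho^\lambda\nabla(h^\lambda)^2$ be the current of neurons. Let $\chi$ be a smooth function and $\psi$ a smooth vector field. We test \eqref{eq:h} with $\chi h$ and with $\psi\cdot\nabla h$. Omitting the index $\lambda$, we obtain
\begin{align}
\int\chi\,mh&=\int\chi\,h^2\rho+\lambda\langle h,\chi h\rangle_H,\label{eq:id1}\\
-2\int h\dv(m\psi)&=\int\psi\cdot j+2\lambda\langle h,\psi\cdot\nabla h\rangle_H.\label{eq:id2}
\end{align}
The energy bound \eqref{eq:energy} does not make the last terms small. The next lemma does.

\begin{lemma}[step 2: entropy estimate]\label{le:entropy}
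Let $I:=\int|\nabla h^\lambda|^2\rho^\lambda+\lambda\|h^\lambda\|_{s+1}^2$. There are $N,a>0$, depending only on $d$, such that
\begin{gather}
\|h^\lambda\|_{-N}\le C(1+\sqrt I),\qquad\quad\lambda\|h^\lambda\|_s\|h^\lambda\|_{s+1}\le C\lambda^a(1+I),\label{eq:small}\\
\int\rho_t^\lambda\log\rho_t^\lambda+\int_0^tI\le C(1+t)\qquad\text{for all }t\ge0.\label{eq:entropy}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:dual} and \eqref{eq:energy}, $\int h^2\rho+\lambda\|h\|_s^2\le C$. In particular $\int|j|\le C\sqrt I$. For an integer $k\geq s$, the right-hand side of \eqref{eq:id1} is therefore at most $C\|\chi\|_{C^k}$ in modulus, and that of \eqref{eq:id2} is at most $C\|\psi\|_{C^k}\sqrt I$. By Assumption~\ref{as:main}\,\ref{as:generic}, every smooth $\varphi$ can be written as $\varphi=\chi m+\dv(m\psi)$, with
\[
\psi=\frac{\varphi\nabla m}{m^2+|\nabla m|^2},\qquad\chi=\frac{\varphi m}{m^2+|\nabla m|^2}-\dv\psi .
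\]
Hence $|\int h\varphi|\le C\|\varphi\|_{C^{k+1}}(1+\sqrt I)$. This is the first bound in \eqref{eq:small}, for any $N>k+1+d/2$. The second follows with $a=\kappa/2$ from the interpolation inequality $\|h\|_s\le C\|h\|_{s+1}^{1-\kappa}\|h\|_{-N}^{\kappa}$, where $\kappa=1/(s+1+N)$.

By Liouville's formula for the flow of $\nabla h^2$,
\[
\frac d{dt}\int\rho\log\rho=-\int\Delta(h^2)\,\rho=-2\int|\nabla h|^2\rho-2\int h\,\Delta h\,\rho .
\]
Since $2s-2\geq s$, we may test \eqref{eq:h} with $\Delta h$. This gives
\[
\frac d{dt}\int\rho\log\rho=-2\int|\nabla h|^2\rho+2\lambda\langle h,\Delta h\rangle_H-2\int h\,\Delta m .
\]
With $b=\Cos^{-1}h$, and because $\Cos$ commutes with $\Delta$,
\[
\langle h,\Delta h\rangle_H=\int\frac{b\,\Delta b}p=-\int\frac{|\nabla b|^2}p+\frac12\int b^2\,\Delta\frac1p\le-c\|h\|_{s+1}^2+C\|h\|_s^2 .
\]
So the derivative of the entropy is at most $-cI+C(1+\sqrt I)\le-\frac c2I+C'$. The entropy is nonnegative, and it is finite at $t=0$. This proves \eqref{eq:entropy}.
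\end{proof}

The quantity $I$ controls $\nabla h^\lambda$ only where there are neurons, and we have no lower bound on $\rho^\lambda$. The next lemma replaces such a bound. It uses that a measure with many large holes cannot fit the target cheaply.

Let $Q_0\subset U$ be a closed cube in a coordinate chart. For a cube $Q\subset Q_0$, let $[\,\cdot\,]_{s,Q}$ be the top-order seminorm of $H^s(Q)$, in the sense of Slobodeckij if $s$ is not an integer. Its square is superadditive over disjoint cubes.

\begin{lemma}[step 2: sampling inequality]\label{le:sampling}
There is $C=C(Q_0)$ with the following property. For every cube $Q\subset Q_0$, all $\lambda\le\lambda_0(Q)$, every absolutely continuous $\mu$ with $\Lc(\mu)\le P_0$, and every $\varphi\in H^s(Q)$,
\[
\Big(\int_Q|\varphi|\Big)^2\le C\,\Big(\int_Qh_\mu^2\,d\mu+\lambda\|h_\mu\|_s^2\Big)\Big(\int_Q\varphi^2\,d\mu+\lambda[\varphi]_{s,Q}^2\Big).
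\]
\end{lemma}

\begin{proof}
Denote the first bracket on the right by $E$, so that $E\le CP_0$. Call a cube $R$ of side $\ell_R$ \emph{heavy} if $\mu(R)\geq\lambda\ell_R^{d-2s}$, and \emph{light} otherwise. We claim that every finite family of disjoint light cubes in $Q$ satisfies
\begin{equation}\label{eq:light}
V:=\frac1\lambda\sum_R\ell_R^{2s+d}\le CE .
\end{equation}
Let $\eta_R$ be a fixed nonzero bump function with values in $[0,1]$, rescaled to have support inside $R$. Then $\|\sum a_R\eta_R\|_k^2\le C\sum a_R^2\ell_R^{d-2k}$ for integers $0\le k\le s+1$, since the supports are disjoint. By interpolation this also holds for $k=s$. So $\phi:=\lambda^{-1}\sum\ell_R^{2s}\eta_R$ satisfies $\lambda\|\phi\|_s^2\le CV$. Lightness gives $\int\phi^2d\mu\le V$. Since $m$ has no zero on $Q_0$, we also have $|\int m\phi|\geq cV$. Testing \eqref{eq:h} with $\phi$ yields $cV\le C\sqrt{EV}$, which is \eqref{eq:light}.

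Divide each cube into $B^d$ congruent \emph{children}. By Markov's inequality we can fix $B\ge2$ so large that $\sup_R|\Pi|\le2\max_\iota|\Pi(y_\iota)|$ for every polynomial $\Pi$ of degree less than $s$ and every choice of one point $y_\iota$ in each child of $R$.

By \eqref{eq:light}, all children of $Q$ are heavy if $\lambda$ is small. Starting from $Q$, replace a cube by its children whenever all its grandchildren are heavy. The process stops, because $d<2s$ and so all small cubes are light. It produces a finite partition of $Q$ into cubes $R$ that have only heavy children and at least one light grandchild. Applying \eqref{eq:light} to these grandchildren gives $\lambda^{-1}\sum_R\ell_R^{2s+d}\le CE$.

Fix such an $R$. Each child is heavy, so it contains a point $y_\iota$ with $\varphi(y_\iota)^2\le C\lambda^{-1}\ell_R^{2s-d}\int_R\varphi^2d\mu$. By the Bramble--Hilbert lemma \cite{DS}, Sobolev embedding and scaling, some polynomial $\Pi$ of degree less than $s$ satisfies $\sup_R|\varphi-\Pi|^2\le C\ell_R^{2s-d}[\varphi]_{s,R}^2$. By the choice of $B$,
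\[
\int_R|\varphi|\le C\ell_R^d\sup_R|\varphi|\le C\Big(\frac{\ell_R^{2s+d}}\lambda\Big)^{1/2}\Big(\int_R\varphi^2d\mu+\lambda[\varphi]_{s,R}^2\Big)^{1/2}.
\]
Summing over $R$ with the Cauchy--Schwarz inequality proves the lemma.
\end{proof}

\begin{lemma}[step 3]\label{le:limit}
Every sequence $\lambda\to0$ has a subsequence along which $\rho^\lambda_t\to\rho_t$ in $W_1$, locally uniformly in $t$, for a solution $\rho$ of \eqref{eq:PDE}. Along it, $(h^\lambda)^2\rho^\lambda\rightharpoonup m^2/\rho$ as measures on $[0,T]\times\M$, for every $T$.
\end{lemma}

\begin{proof}
\emph{Compactness.} By \eqref{eq:energy}, $W_1(\rho_t^\lambda,\rho_{t'}^\lambda)^2\le P_0|t-t'|$. By \eqref{eq:entropy}, the densities $\rho_t^\lambda$ with $t\le T$ are uniformly integrable. So a subsequence converges locally uniformly in $W_1$ to a family of densities $\rho_t$. By Lemma~\ref{le:entropy} we may assume that $h^\lambda\rightharpoonup h$ in $L^2(0,T;H^{-N})$ for every $T$. By the same lemma, the last terms in \eqref{eq:id1} and \eqref{eq:id2} tend to zero in $L^1(0,T)$. Hence
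\begin{equation}\label{eq:ej}
(h^\lambda)^2\rho^\lambda\rightharpoonup e:=mh,\qquad\quad j^\lambda\rightharpoonup j:=2m\nabla h
\end{equation}
as distributions. The two sequences are bounded in $L^2(0,T;L^1)$, so they also converge as measures on $[0,T]\times\M$. The equation $\partial_t\rho+\dv j=0$ holds with $\rho_0=g$. By \eqref{eq:energy} and the lower semicontinuity of the Benamou--Brenier functional \cite[Section~5.3]{Santambrogio}, $j$ is a function and
\begin{equation}\label{eq:action}
\int_0^\infty\!\!\int\frac{|j|^2}\rho\le P_0 .
\end{equation}

\emph{The identity $h\rho=m$.} We work on $(0,T)\times Q_0$. Lemma~\ref{le:sampling}, applied to $h^\lambda$ and to its partial derivatives, shows with \eqref{eq:entropy} that $h^\lambda$ is bounded in $L^2(0,T;W^{1,1}(Q_0))$. It is thus bounded in $L^{1+1/d}((0,T)\times Q_0)$, and $h$ is a function there.

Let $v^\lambda$ be $h^\lambda$ truncated at the levels $\pm K$, and let $v_K$ be a weak-$*$ limit point in $L^\infty$. Let $\chi$ be a test function, and let a subscript $\epsilon$ denote mollification in space with an even kernel. The difference $v^\lambda-v^\lambda_\epsilon$ is bounded by $2K$, and it is $O(\epsilon)$ in $L^1$ on the support of $\chi$. By the uniform integrability of $\rho^\lambda$, the integral $\iint\chi\rho^\lambda(v^\lambda-v^\lambda_\epsilon)$ therefore tends to zero with $\epsilon$, uniformly in $\lambda$. Moreover $\iint\chi\rho^\lambda v^\lambda_\epsilon=\iint(\chi\rho^\lambda)_\epsilon v^\lambda$, and $(\chi\rho^\lambda)_\epsilon$ converges uniformly for fixed $\epsilon$. It follows that $v^\lambda\rho^\lambda\rightharpoonup v_K\rho$.

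On the other hand, \eqref{eq:h} gives $h^\lambda\rho^\lambda\to m$ as distributions, and $\int|h^\lambda-v^\lambda|\rho^\lambda\le P_0/K$. So $v_K\rho\to m$ in $L^1$ as $K\to\infty$. The bound in $L^{1+1/d}$ gives $v_K\to h$ in $L^1$. Thus $h\rho=m$ almost everywhere. On $U$ we conclude that $|h|=G$, $e=qG$ and $j=2q\nabla G$. This gives \eqref{eq:weak}, and \eqref{eq:action} becomes $4\iint qG|\nabla G|^2\le P_0$.

\emph{Square integrability of $\nabla G$.} Partition $(0,T)\times Q_0$ by a uniform grid into cells $D$, each the product of a time interval and a cube $Q$. Apply Lemma~\ref{le:sampling} to the partial derivatives of $h^\lambda$ on $Q$, and then the Cauchy--Schwarz inequality in time. By superadditivity, the second brackets in the lemma sum over all cells to at most $C\int_0^TI$. Hence, for small $\lambda$,
\[
\sum_D\frac{\big(\iint_D|\nabla h^\lambda|\big)^2}{\iint_D(h^\lambda)^2\rho^\lambda+\int_0^T\lambda\|h^\lambda\|_s^2}\le C(Q_0)(1+T).
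\]
As $\lambda\to0$, the numerators are lower semicontinuous and the denominators tend to $\iint_DqG$. So $\sum_D(\iint_D|\nabla G|)^2/\iint_DG$ is bounded independently of the grid. Refining the grid, Lebesgue's differentiation theorem and Fatou's lemma show that $|\nabla G|^2/G$ is integrable on $(0,T)\times Q_0$. So is $G|\nabla G|^2$, and therefore so is $|\nabla G|^2$. Thus $\rho$ is a solution.

\emph{No concentration on the nodal set.} It remains to show that the nonnegative measure $e$ does not charge $\{m=0\}$. By \eqref{eq:ej}, $mj=2(m\nabla e-e\nabla m)$ as distributions. Test this with $\chi(m/\delta)\nabla m$, where $\chi\in C_c^\infty(\R)$ equals one near zero. This gives
\[
\iint\chi\,m\,j\cdot\nabla m=-2\iint\Big[\Big(2\chi+\frac m\delta\chi'\Big)|\nabla m|^2+\chi\,m\,\Delta m\Big]\,de ,
\]
with $\chi$ and $\chi'$ evaluated at $m/\delta$. As $\delta\to0$, dominated convergence yields $\iint_{\{m=0\}}|\nabla m|^2\,de=0$. Since $\nabla m\neq0$ on the nodal set, the claim follows.
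\end{proof}

\begin{lemma}[step 4]\label{le:solutions}
Let $K_0:=\|m/g\|_{L^\infty}$. Every solution of \eqref{eq:PDE} satisfies
\begin{equation}\label{eq:bounds}
G\le K_0\ \text{ a.e.},\qquad\qquad\int_0^\infty\!\!\int_Uq\,|\nabla G|^2\le2K_0 ,
\end{equation}
and the densities $\rho_t$, for $t$ outside a null set, are uniformly integrable. There is at most one solution.
\end{lemma}

\begin{proof}
Let $\varphi$ be bounded, Lipschitz and nonincreasing on $[0,\infty)$. Let $S$ satisfy $S'(z)=\varphi(1/z)$, so that $S$ is convex. Extend $\rho$ by $g$, and the current $2q\nabla G$ by zero, to negative times. Convexity gives
\[
qS(\rho_t/q)-qS(\rho_{t-\epsilon}/q)\le\varphi(G_t)\,(\rho_t-\rho_{t-\epsilon}).
\]
Multiply by $\zeta^2$ and integrate. For almost every $t$, the function $\zeta^2\varphi(G_t)$ is bounded, lies in $H^1$ and has compact support in $U$. By approximation it is admissible in \eqref{eq:weak}. Integrate in $t$, divide by $\epsilon$ and let $\epsilon\to0$. For almost every $T$ we obtain
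\begin{equation}\label{eq:chain}
\int\zeta^2qS(\rho_T/q)\le\int\zeta^2qS(g/q)+2\int_0^T\!\!\int q\,\nabla G\cdot\nabla\big(\zeta^2\varphi(G)\big).
\end{equation}

First take $\varphi(G)=-\min\{(G-K_0)_+,1\}$. We may choose $S\geq0$, with $S(z)=0$ exactly for $z\geq1/K_0$. Then $S(g/q)=0$, and the last term of \eqref{eq:chain} is at most
\[
4\iint_{\{G>K_0\}}q|\nabla G||\nabla\zeta|\le4\Big(\frac1{K_0}\iint qG|\nabla G|^2\Big)^{1/2}\Big(T\int q|\nabla\zeta|^2\Big)^{1/2}.
\]
By \eqref{eq:capacity} this tends to zero with $\delta$. Hence $G\le K_0$.

Next take $\varphi(G)=(1-G/\tau)_+$ with $\tau>0$, and $S(0)=0$. Then $\frac12(z-2/\tau)_+\le S(z)\le(z-1/\tau)_+$. By Young's inequality,
\[
2\nabla G\cdot\nabla(\zeta^2\varphi(G))\le-\tfrac1\tau\ind_{\{G<\tau\}}\zeta^2|\nabla G|^2+4\tau|\nabla\zeta|^2 .
\]
Letting $\delta\to0$ in \eqref{eq:chain} gives
\[
\frac12\int\Big(\rho_T-\frac{2q}\tau\Big)_++\frac1\tau\int_0^T\!\!\int_{\{G<\tau\}}q|\nabla G|^2\le\int\Big(g-\frac q\tau\Big)_+ .
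\]
The right-hand side does not depend on $T$ and tends to zero with $\tau$. This proves uniform integrability. The choice $\tau=2K_0$ gives the second bound in \eqref{eq:bounds}.

Finally let $\rho$ and $\tilde\rho$ be two solutions, and put $Y_t:=\int_0^t(G-\tilde G)$. Then $\rho_t-\tilde\rho_t=-2\dv(q\nabla Y_t)$ on $U$. Test with $\zeta(G_t-\tilde G_t)$, and let $\delta\to0$ using \eqref{eq:capacity} and \eqref{eq:bounds}. Integrating in time gives
\[
\int_0^T\!\!\int(\rho-\tilde\rho)(G-\tilde G)=\int_Uq\,|\nabla Y_T|^2\geq0 .
\]
The integrand on the left equals $-q(\rho-\tilde\rho)^2/(\rho\tilde\rho)$. So $\rho_t=\tilde\rho_t$ for almost every $t$, and by \eqref{eq:weak} for every $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nodal}}\label{app:nodal}

\begin{proof}[Proof of \ref{it:stay}]
The cutoff $\zeta$ vanishes on the nodal set. A neuron that reaches this set by time $T$ therefore satisfies
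\[
1\le1-\zeta(\theta_k(0))+\int_0^T|\nabla\zeta(\theta_k)|\,|\dot\theta_k|\,dt .
\]
The right-hand side is nonnegative for all other neurons. Average over $k$ and let $n\to\infty$, using Lemma~\ref{le:meanfield}. The upper limit of the fraction of such neurons is at most
\begin{multline*}
\int(1-\zeta)g+2\int_0^T\!\!\int|\nabla\zeta|\,|h^\lambda|\,|\nabla h^\lambda|\,\rho^\lambda\\
\le\int(1-\zeta)g+2\Big(\int_0^TI\Big)^{1/2}\Big(\int_0^T\!\!\int|\nabla\zeta|^2(h^\lambda)^2\rho^\lambda\Big)^{1/2}.
\end{multline*}
By Lemmas~\ref{le:limit} and~\ref{le:solutions}, the last integral converges as $\lambda\to0$ to $\iint qG|\nabla\zeta|^2\le TK_0\int q|\nabla\zeta|^2$. By \eqref{eq:entropy} and \eqref{eq:capacity}, the resulting bound tends to zero with $\delta$.
\end{proof}

\begin{proof}[Proof of \ref{it:mass}]
Take $\phi=\zeta_i$ in \eqref{eq:weak}. By \eqref{eq:bounds} and \eqref{eq:capacity}, $|\int\zeta_i(\rho_t-g)|\le C\sqrt{t/\Lambda}$. Now let $\delta\to0$.
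\end{proof}

\begin{proof}[Proof of \ref{it:final}]
By step 5 in the proof of Theorem~\ref{thm:limit}, $t\mapsto P^{\rho_t}(f)$ is nonincreasing on a set $\mathcal T$ of full measure. We may assume that the bound $G_t\le K_0$ and the uniform integrability in Lemma~\ref{le:solutions} hold on $\mathcal T$. By \eqref{eq:bounds}, there are $t_k\to\infty$ in $\mathcal T$ with $\int_Uq|\nabla G_{t_k}|^2\to0$. Each $U_i$ is connected. So, along a subsequence, $G_{t_k}$ converges almost everywhere on $U_i$ to a constant $G_i$.

Fatou's lemma, applied to $\rho_{t_k}=q/G_{t_k}$, shows that $G_i>0$. By uniform integrability, $\rho_{t_k}\to q/G_i$ in $L^1(U_i)$. Part~\ref{it:mass} then gives $G_i=M_i/\gamma_i$. By dominated convergence,
\[
P^{\rho_{t_k}}(f)=\int qG_{t_k}\to\sum_iM_iG_i=\Pnod(f).
\]
By monotonicity, the same limit holds along all of $\mathcal T$. The curve $t\mapsto\rho_t$ is weakly continuous and $\rho\mapsto P^\rho(f)$ is weakly lower semicontinuous. So $\limsup_{t\to\infty}P^{\rho_t}(f)\le\Pnod(f)$ without restriction on $t$. Finally, \ref{it:mass} and the Cauchy--Schwarz inequality give
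\[
P^{\rho_t}(f)-\Pnod(f)=\sum_iG_i^2\int_{U_i}\frac{(\rho_t-\rho_\infty)^2}{\rho_t}\ \geq\ \min_iG_i^2\ \|\rho_t-\rho_\infty\|_{L^1}^2 .
\]
Both assertions follow.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

\begin{proof}[Proof of \ref{it:plateau}]
Since $\Lc\ge0$, we may assume that $\lambda$ is small. We omit the index $\lambda$ on $\rho$, $h$ and $j$. For a smooth vector field $\psi$ with compact support in $U$, the identities \eqref{eq:id1} and \eqref{eq:id2} combine to
\begin{equation}\label{eq:virial}
\int\psi\cdot j=-2\int\dv(q\psi)\,\frac{h^2\rho}q+R_\psi .
\end{equation}
Write $\beta_\delta:=\beta(q/\delta)$ and $q_\delta:=\int_0^q\beta(y/\delta)\,dy\le q$. We use the fields $\psi=\nabla\zeta_i$ and $\psi=q_\delta\nabla q/q$. Their derivatives of any fixed order are bounded by powers of $1/\delta$. So \eqref{eq:small} gives $|R_\psi|\le C\delta^{-k}\lambda^a(1+I)$ for some $k=k(d)$. Choose $\delta=\lambda^{b}$, with $b>0$ so small that $|R_\psi|\le C(1+I)/\Lambda$ and $\lambda\|\zeta_i\|_H^2\le C/\Lambda$. Then $\Lambda\asymp\log(1/\lambda)$.

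For the second field, $\dv(q\psi)=\beta_\delta|\nabla q|^2+q_\delta\Delta q$ and $|\psi|\le C$. Recall that $|\nabla q|^2+q\geq c$ on $U$, that $\int h^2\rho\le C$, and that $\int|j|\le C\sqrt I$. So \eqref{eq:virial} yields
\[
\int\beta_\delta\,\frac{h^2\rho}q\le C(1+I).
\]
For the first field, $q\psi=\Lambda^{-1}\beta_\delta\nabla q$ on $U_i$. Since $\beta$ is nondecreasing, $\dv(q\psi)\geq-C\beta_\delta/\Lambda$. Hence $\frac d{dt}\int\zeta_i\rho\le C(1+I)/\Lambda$, and \eqref{eq:entropy} gives
\[
\int\zeta_i\,\rho_t\le\gamma_i+C\,\frac{1+t}\Lambda .
\]
Now insert $\varphi=\sgn(m)\sum_i(M_i/\gamma_i)\zeta_i$ in \eqref{eq:dual}. By \eqref{eq:capacity}, $\int m\varphi\geq\Pnod(f)-C/\Lambda$. Since $\zeta_i^2\le\zeta_i$, we have $\int\varphi^2\rho_t\le\Pnod(f)+C(1+t)/\Lambda$. Finally $\lambda\|\varphi\|_H^2\le C/\Lambda$, and the claim follows.
\end{proof}

\begin{proof}[Proof of \ref{it:trap}]
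Put $\alpha_+:=\alpha$ and $\alpha_-:=1-\alpha$. By weak compactness, the functional
\[
\frac1\lambda L\big(\Cos(\nu_+-\nu_-)\big)+\frac{\nu_+(\M)^2}{\alpha_+}+\frac{\nu_-(\M)^2}{\alpha_-}
\]
has a minimizer among pairs of nonnegative measures. Its minimum is at most $\sum_\pm(\int m_\pm)^2/\alpha_\pm$, the value at $(m_+,m_-)$. Every weak limit point of the minimizers as $\lambda\to0$ satisfies $\nu_+-\nu_-=m$, because $\Cos$ is injective, and hence $\nu_\pm\geq m_\pm$. The upper bound then forces $\nu_\pm\rightharpoonup m_\pm$, and the minimum converges to that bound. In particular, $G_\pm:=\nu_\pm(\M)/\alpha_\pm>0$ for small $\lambda$.

Let $h:=\lambda^{-1}\Cos\big(p\,(f-\Cos(\nu_+-\nu_-))\big)$. The first-order conditions say that $-G_-\le h\le G_+$ everywhere, and that $h=\pm G_\pm$ on $\supp\nu_\pm$. The probability measure $\mu_\lambda:=\nu_+/G_++\nu_-/G_-$ satisfies $h\mu_\lambda=\nu_+-\nu_-$. By \eqref{eq:normal}, $h=h_{\mu_\lambda}$, and $\Lc(\mu_\lambda)$ equals the minimum above. This gives the two limits.

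Since $h$ is uniformly continuous, there is $\epsilon>0$ such that $h$ has constant sign on the closed $\epsilon$-ball around any point of $\supp\mu_\lambda$. That point therefore maximizes $h^2$ on the ball. If $W_\infty(\tilde\mu,\mu_\lambda)\le\epsilon$, then \eqref{eq:dual} with $\varphi=h$ gives
\[
\Lc(\tilde\mu)\geq\Lc(\mu_\lambda)-\int h^2\,d(\tilde\mu-\mu_\lambda)\geq\Lc(\mu_\lambda).\qedhere
\]
\end{proof}

\end{document}
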